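\documentclass[11pt]{article}

\usepackage{amsfonts,latexsym,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BM}{d_{\mathrm{BM}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TR}{\mathrm{tr}}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}

\begin{document}
\small

\title{\bf Asymptotic centers of the Banach--Mazur compactum\\ and their Euclidean summands}
\author{Claude}
\date{Autonomous unpublished manuscript}
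\maketitle

\begin{abstract}
\footnotesize
Let $R(X)$ be the largest Banach--Mazur distance from a real $n$ dimensional normed space $X$ to a space of the same dimension.
The spaces with $R(X)=O(\sqrt n)$ are the asymptotic centers of the Banach--Mazur compactum.
It is proved that every asymptotic center has a complemented Euclidean subspace of dimension $\lceil\sqrt n\rceil$, with constants polynomial in $\ln n$, and that this dimension is optimal up to logarithmic factors.
Optimality comes from a new family of centers.
For fixed $1\ls p\ls2\ls q\ls\infty$ and $\delta=1/p-1/q$, the space $\ell_p^n\oplus\ell_q^n$ is an asymptotic center if $\delta<1/2$, while for $\delta\gr1/2$ its radius is $n^{1/4+\delta/2}$ up to logarithmic factors.
It is also shown, with constants independent of the dimension, that an asymptotic center has Euclidean subspaces and quotients of proportional dimension, and that it is isomorphic to Euclidean space if it has enough symmetries.
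The upper estimate rests on a splitting of an arbitrary space along an ellipsoid that interpolates between its John and L\"owner ellipsoids.
The lower estimates use Gaussian polytopes and a body with independent Gaussian vertices and facets.
\end{abstract}

\section{Introduction}

For real normed spaces $X,Y$ of dimension $n$, let $\BM(X,Y)$ be the infimum of $\|T\|\|T^{-1}\|$ over all isomorphisms $T:X\to Y$.
The radius of the Banach--Mazur compactum about $X$ is
$$ R(X):=\sup\{\BM(X,Y):\dim Y=n\}. $$
John's theorem gives $R(\ell_2^n)=\sqrt n$.
Gluskin's spaces at mutual distance $cn$~\cite{Gluskin81} and the triangle inequality show that
\begin{equation}\label{eq:gluskin} R(X)\gr c\sqrt n\qquad\hbox{for every }X.\end{equation}
A sequence of spaces satisfying $R(X)\ls K\sqrt{\dim X}$ with a fixed $K$ is called an \emph{asymptotic center}.
Pe\l czy\'nski~\cite{Pelczynski84} conjectured that the cube is not an asymptotic center, and that every asymptotic center is uniformly isomorphic to Euclidean space.

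The first conjecture was proved by Szarek~\cite{Szarek90}, who showed that $R(\ell_\infty^n)\gr c\sqrt n\ln n$.
The polynomial exponent was raised to $5/9$ by Tikhomirov~\cite{Tikhomirov19}, to $4/7$ by Friedland~\cite{Friedland26a}, and to $5/8$ by Hmadi~\cite{Hmadi26} and, independently, Friedland~\cite{Friedland26b}.
It is now known to be $2/3$.
The upper bound is due to Friedland, Naor and Youssef~\cite{FNY26} and the lower bound to Friedland~\cite{Friedland26c}.

The second conjecture was disproved by Bourgain and Szarek~\cite{BourgainSzarek88}, who showed that $\ell_1^n\oplus\ell_2^n$ and $\ell_2^n\oplus\ell_\infty^n$ are asymptotic centers.
Up to inessential modifications, these are the only non-Euclidean centers in the account of known radii given in~\cite{FNY26}.
Both have a Euclidean direct summand of proportional dimension.
This leaves the question of how large a Euclidean summand a center must have.
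To measure it, put
$$ \varphi_k(X):=\inf\{\|u\|\|v\|:\ u:\ell_2^k\to X,\ v:X\to\ell_2^k,\ vu=I\},\qquad 1\ls k\ls n. $$
For such a pair, $uv$ is a projection onto a $k$ dimensional subspace.
Both the norm of this projection and the distance from its range to $\ell_2^k$ are at most $\|u\|\|v\|$.
The first theorem shows that, up to logarithmic factors, the answer is $\sqrt n$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ for which the following statements hold.

\smallskip\noindent
{\rm (i)} If $\dim X=n\gr3$, $K\gr1$ and $R(X)\ls K\sqrt n$, then
$$ \varphi_{\lceil\sqrt n\rceil}(X)\ls C(K\ln n)^C. $$
{\rm (ii)} For every sufficiently large even $n$ there is an $n$ dimensional space $X$ with $R(X)\ls C\sqrt n$ and
$$ \varphi_k(X)\gr c\left(\frac{k}{\sqrt n\,(\ln n)^3}\right)^{1/2}\qquad\hbox{for every }1\ls k\ls n. $$
\end{theorem}

The examples in (ii) are sums of two classical spaces.
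Their radius has a transition on the segment $1/p-1/q=1/2$, whose endpoints are the two centers of Bourgain and Szarek.

\begin{theorem}\label{thm:sums}
Let $n\gr2$, $1\ls p\ls2\ls q\ls\infty$ and $\delta=1/p-1/q$.
If $\delta<1/2$, then
$$ c\sqrt n\ls R(\ell_p^n\oplus\ell_q^n)\ls C_{p,q}\sqrt n. $$
If $\delta\gr1/2$, then
$$ c\,n^{1/4+\delta/2}(\ln n)^{-11/2}\ls R(\ell_p^n\oplus\ell_q^n)\ls C\,n^{1/4+\delta/2}(\ln n)^{3/2}. $$
Here $c,C>0$ are absolute and $C_{p,q}$ depends only on $p$ and $q$.
\end{theorem}

For example, every $2n$ dimensional space is within distance $C\sqrt n$ of $\ell_{3/2}^n\oplus\ell_3^n$.
This space has a Euclidean subspace of proportional dimension in its first summand and a Euclidean quotient of proportional dimension of its second summand.
The next theorem, which is a step in the proof of Theorem~\ref{thm:main}, shows that every center has these two properties.
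It also proves Pe\l czy\'nski's second conjecture for spaces with \emph{enough symmetries}, that is, spaces on which only the multiples of the identity commute with all isometries.
This class contains the spaces with a $1$-symmetric basis and the unitarily invariant matrix norms.

\begin{theorem}\label{thm:sections}
Let $\dim X=n$, $K\gr1$ and $R(X)\ls K\sqrt n$.
Then $X$ has a subspace and a quotient, each of dimension at least $cK^{-22}n$, whose distances to Euclidean space are at most $2$.
If in addition $X$ has enough symmetries, then $\BM(X,\ell_2^n)\ls CK^{45}$.
\end{theorem}

The powers of $K$ and $\ln n$ have not been optimized.
For the cube, Theorem~\ref{thm:sections} is much weaker than~\cite{Friedland26c}.
What matters here is that it applies to every space and has no loss depending on $n$.

\medskip
\noindent\textbf{Relation to earlier methods.}
The starting point is the argument of Hmadi~\cite{Hmadi26}.
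There, points of a Gaussian polytope are described by sparse coefficient vectors, a tail of the form $e^{-cr^2}$ gives an estimate for all such vectors at once, and L\"owner contact points connect these finite configurations with a whole body.
The same three steps are applied here to an unknown space in place of the cross-polytope.
The use of small singular values in this problem is due to Szarek~\cite{Szarek90}.
Sparse coefficients and Maurey's method appear in~\cite{Tikhomirov19,Friedland26a}, and the volumetric net in Lemma~\ref{lem:two} is Gluskin's~\cite{Gluskin81}.
The upper estimate uses contact points as in~\cite{BourgainSzarek88} and random rotations as in~\cite{BenyaminiGordon81,DMT81}.
Separate rotations on orthogonal blocks were used by Bourgain and Milman~\cite{BourgainMilman86}.
The final random projection in the proof of Theorem~\ref{thm:main} follows Figiel and Tomczak-Jaegermann~\cite{FT79}.

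The threshold arises as follows.
Normalize $X$ so that a typical Euclidean unit vector has norm about one in both $X$ and $X^*$.
Suppose that the unit ball of $X$ contains many well separated vectors of length $\alpha$, and that the dual ball contains many of length $\beta$.
Compare $X$ with a body that has Gaussian vertices and independent Gaussian facets.
If $\alpha\beta$ is much larger than $\sqrt n$, a good isomorphism must send the long vectors close to sparse combinations of vertices, and the long functionals close to sparse combinations of facet normals.
The matrix of pairings between these combinations is random, whereas an isomorphism preserves the fixed pairings of $X$.
Hence a center satisfies $\alpha\beta\ls\sqrt n$ up to logarithmic factors.
For $\ell_p^n\oplus\ell_q^n$ one has $\alpha\beta=n^\delta$.
In general one of $\alpha,\beta$ is at most about $n^{1/4}$, and Theorem~\ref{thm:sections} then leads to a Euclidean summand of dimension $n/(n^{1/4})^2$.

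\noindent\textbf{Organization of the paper.}
Section~2 collects the notation and the quoted results.
Section~3 constructs the new centers.
Section~4 proves the estimate for $\alpha\beta$.
Section~5 finds large Euclidean sections in a center.
The three theorems are deduced in Section~6.

\section{Notation and tools}

The unit ball of $X$ is $B_X$, and $B_p^d$ is the unit ball of $\ell_p^d$.
Direct sums carry the sum norm.
Duality gives $R(X^*)=R(X)$ and $\varphi_k(X^*)=\varphi_k(X)$.
A space is $2$-Euclidean if its distance to Euclidean space is at most $2$.
Euclidean norms are written $|\cdot|$, the orthogonal projection onto $E$ is $P_E$, and $(x\otimes y)z=\langle z,y\rangle x$.
Gaussian vectors and matrices have independent standard entries, and $\gamma_n$ is the standard Gaussian measure.
The letters $c,C$ stand for positive absolute constants, not necessarily the same at each occurrence.

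The singular values of a matrix $M$ are $\sigma_1(M)\gr\sigma_2(M)\gr\cdots$.
Its Hilbert--Schmidt and trace norms are $\|M\|_\HS$ and $\|M\|_\TR$.
Two facts are used without comment.
First, $\sigma_j(M)\ls a$ if and only if $|My|\ls a|y|$ on a subspace of codimension less than $j$.
Second, $\sigma_j(M)\ls\min\{j^{-1/2}\|M\|_\HS,\ j^{-1}\|M\|_\TR\}$.

For an operator $u$ from a Euclidean space $H$ to a normed space $X$, put $\ell(u)=(\E\|ug\|^2)^{1/2}$, where $g$ is Gaussian in $H$.
Then $\|u\|\ls\ell(u)\ls C\,\E\|ug\|$, and $\ell(uW)\ls\ell(u)\|W\|$ for operators $W$ between Euclidean spaces.
If $v:X\to H$ and $O$ is orthogonal, then $\tr(vuO)=\E\langle uOg,v^*g\rangle$.
Hence
\begin{equation}\label{eq:trace} \|vu\|_\TR\ls\ell(u)\ell(v^*).\end{equation}
An inner product on $X$ identifies $X^*$ with $X$ as a vector space.
For a subspace $E$, the $\ell$ norms of the inclusions of $(E,|\cdot|)$ into $X$ and into $X^*$ are then denoted by $\ell(E)$ and $\ell_*(E)$.

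The following known results are needed, along with John's theorem and Gaussian concentration.

\smallskip\noindent
(A) \emph{Pisier's estimate}~\cite[Chapters~2 and~3]{Pisier89}.
Let $\dim X=n$ and $d_X=\BM(X,\ell_2^n)$.
For every $v:X\to\ell_2^n$,
$$ \ell(v^*)\ls C\ln(1+d_X)\,\sup\{\tr(vu):\ u:\ell_2^n\to X,\ \ell(u)\ls1\}. $$
Moreover, some inner product on $X$ satisfies $\ell(X)\ell_*(X)\ls Cn\ln(1+d_X)$; see also~\cite{FT79}.

\smallskip\noindent
(B) \emph{Chevet's inequality for rotations}~\cite{BenyaminiGordon81,DMT81,TJ89}.
If $v:X\to\ell_2^d$, $u:\ell_2^d\to Y$ and $O$ is a Haar distributed orthogonal matrix, then
$$ \E\|uOv\|\ls Cd^{-1/2}\bigl(\|v\|\ell(u)+\|u\|\ell(v^*)\bigr). $$

\noindent
(C) \emph{Szarek's estimate}~\cite{Szarek91}.
If $G$ is a $d\times d$ Gaussian matrix and $1\ls j\ls d/2$, then
$$ \Pp\{cj/\sqrt d\ls\sigma_{d-j}(G)\ls Cj/\sqrt d\}\gr1-Ce^{-cj^2}. $$

\noindent
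(D) \emph{The theorems of Dvoretzky--Milman and Sudakov}~\cite[Chapters~4 and~5]{Pisier89}.
If $u:\ell_2^n\to X$ is nonzero, then $X$ has a $2$-Euclidean subspace of dimension at least $c\,\ell(u)^2/\|u\|^2$.
For every inner product on $X$ and every $\eps>0$, the ball $B_X$ contains a Euclidean $\eps$-net of cardinality at most $\exp(C\ell_*(X)^2/\eps^2)$.

\smallskip\noindent
(E) \emph{The volume of a polytope}~\cite{CarlPajor88,Gluskin88}.
If $x_1,\ldots,x_m\in B_2^k$ and $m\gr k$, then
$$ \vol_k(\conv\{\pm x_1,\ldots,\pm x_m\})^{1/k}\ls Ck^{-1}\sqrt{\ln(em/k)}. $$

\noindent
(F) \emph{Sparsification}~\cite{BSS12}.
If $\Sigma=\sum_ic_i\,x_i\otimes x_i$ is a finite sum with $x_i\in\R^d$ and $c_i\gr0$, there are $c_i'\gr0$, at most $C_{\mathrm s}d$ of them nonzero, with $0.9\,\Sigma\preceq\sum_ic_i'\,x_i\otimes x_i\preceq\Sigma$.
The constant $C_{\mathrm s}$ is absolute.

\smallskip\noindent
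(G) \emph{Weighted restricted invertibility}~\cite{Youssef14}.
Let $U\ne0$ have columns $\sqrt{c_i}\,y_i$, where $c_i>0$, and let $0<\eps<1$.
There is a set $J$ of at least $\lfloor(1-\eps)^2\|U\|_\HS^2/\|U\|^2\rfloor$ indices such that
$$ \Bigl|\sum_{i\in J}a_iy_i\Bigr|\gr\eps\|U\|_\HS\Bigl(\sum_ic_i\Bigr)^{-1/2}|a|\qquad\hbox{for every }a\in\R^J. $$

The last two results give a two sided selection of contact points.

\begin{lemma}\label{lem:contact}
Let $z_i$ be unit vectors in $\R^N$ with $\sum_ic_i\,z_i\otimes z_i=I$, where $c_i\gr0$.
Let $P$ be an orthogonal projection of rank $d$ and let $1\ls k\ls d/2$.
There is a matrix $Z$ whose $k$ columns are among the $z_i$ such that
$$ c\sqrt{d/N}\,|a|\ls|PZa|\ls|Za|\ls C\sqrt{N/d}\,|a|\qquad\hbox{for every }a\in\R^k. $$
\end{lemma}

\begin{proof}
Take the weights $c_i'$ from (F), and discard the indices with $c_i'<d/(10C_{\mathrm s}N)$.
The discarded weight is at most $d/10$.
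The remaining vectors satisfy $\sum z_i\otimes z_i\preceq(10C_{\mathrm s}N/d)I$, which gives the upper estimate for any subfamily.
The matrix $U$ with the remaining columns $\sqrt{c_i'}\,Pz_i$ has $\|U\|\ls1$ and $\|U\|_\HS^2\gr0.8d$, and $\sum c_i'\ls N$.
Apply (G) with $\eps=0.2$, noting that $0.8^3>1/2$.
\end{proof}

From now on $\Gamma$ is an $n\times m$ Gaussian matrix with columns $g_i$, and $\Gamma'$ is an independent copy with columns $g_i'$.
Put $Q=\Gamma B_1^m$ and $Q'=\Gamma'B_1^m$.
The next lemma is an instance of Schechtman's sampling argument~\cite{Schechtman87}.

\begin{lemma}\label{lem:sampling}
Let $\dim X=n$.
With probability at least $1-2e^{-n^2}$, every $u:\ell_2^n\to X$ satisfies
$$ \Bigl|\frac1m\sum_{i=1}^m\|ug_i\|-\E\|ug\|\Bigr|\ls\frac12\E\|ug\|+\frac{Cn}{\sqrt m}\|u\|. $$
\end{lemma}

\begin{proof}
Give the $n^2$ dimensional space of operators the norm $\E\|ug\|+Dnm^{-1/2}\|u\|$, and take a $1/10$-net of its unit sphere with at most $21^{n^2}$ points.
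For a point of the net, the empirical mean is a Lipschitz function of $\Gamma$ with constant $\|u\|/\sqrt m\ls1/(Dn)$.
If $D$ is a large absolute constant, then with the stated probability the deviation is at most $1/10$ on the whole net.
The empirical mean is a seminorm in $u$, so it is then at most $1.1/0.9<2$ on the sphere.
Therefore the deviation on the sphere is at most $1/10+2/10+1/10<1/2$.
\end{proof}

For $1\ls s\ls m$, let $\mathcal D_s$ be the set of averages of $s$ elements of $\{0,\pm e_1,\ldots,\pm e_m\}$, with repetitions allowed.
Let $\mathcal D_s^k$ be the set of $m\times k$ matrices with columns in $\mathcal D_s$.
Then
\begin{equation}\label{eq:count} \ln|\mathcal D_s^k|\ls k\ln\binom{2m+s}s\ls ks\ln(3em/s).\end{equation}
Every $a\in B_1^m$ is the mean of a random element of $\{0,\pm e_1,\ldots,\pm e_m\}$.
Averaging $s$ independent copies and computing the variance gives Maurey's approximation~\cite{Pisier81}: if $\max_i|g_i|\ls2\sqrt n$, then
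\begin{equation}\label{eq:maurey} Q\subset\Gamma\mathcal D_s+2\sqrt{n/s}\,B_2^n.\end{equation}

\section{Splitting and the upper estimate}

In this section $Y$ is an arbitrary space of dimension $2n$, $L=\ln(2n)$ and $h=(2n)^{1/4}$.
The aim is to split $Y$ into a part on which $\ell$ is small and a part on which $\ell_*$ is small.
The first lemma works for any inner product.
It gives a bound proportional to $\dim E$, but does not control this dimension.

\begin{lemma}\label{lem:local}
For every inner product on $Y$ and every $b>0$ there is a subspace $E$ such that
$$ \ell(E)\ls CL^2b^{-1}\dim E,\qquad \ell_*(E^\perp)\ls b. $$
\end{lemma}

\begin{proof}
Let $\theta>0$.
Among the Euclidean contractions $u$, regarded as operators from $(Y,|\cdot|)$ to $Y$, let $v$ maximize $\tr u-\theta\ell(u)$.
Replacing $v$ by $(vv^*)^{1/2}$ preserves $\ell(v)$ and does not decrease the trace, so assume $0\preceq v\preceq I$.
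Comparison with $u=0$ gives $\theta\ell(v)\ls\tr v$.

By the optimality condition for a concave function on a convex set, there is a subgradient $w$ of $\theta\ell$ at $v$ such that $v$ maximizes $\tr((I-w)u)$ over all contractions $u$.
Since $\ell$ is a norm, $\tr(wu)\ls\theta\ell(u)$ for every $u$.
Let $I-w=\sum_is_i\,x_i\otimes y_i$ be a singular value decomposition with $s_i>0$.
Maximality means that $\sum_is_i\langle vx_i,y_i\rangle=\sum_is_i$.
Hence $|vx_i|=1$, and so $vx_i=x_i$.
Thus the range of $I-w$ lies in the fixed space of $v$.

Let $\mu_1\gr\cdots\gr\mu_{2n}$ be the eigenvalues of $v$.
If $v=0$, put $E=\{0\}$.
Otherwise choose $d$ maximizing $d\mu_d$, and let $E$ be spanned by the first $d$ eigenvectors.
Then $\tr v\ls d\mu_d\sum_{i\ls2n}1/i\ls CLd\mu_d$, and
$$ \ell(E)\ls\ell(v)/\mu_d\ls CLd/\theta. $$
The choice of $d$ excludes $\mu_{d+1}=1$.
In both cases, therefore, $E$ contains the fixed space of $v$, and $P=P_{E^\perp}$ satisfies $P=Pw$.
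It follows that $\tr(Pu)=\tr(wuP)\ls\theta\ell(u)$ for every $u$.
By (A), $\ell_*(E^\perp)\ls CL\theta$.
Take $\theta=b/(CL)$.
\end{proof}

Call an inner product on $Y$ \emph{admissible} if $h^{-1}\|y\|\ls|y|\ls h\|y\|$ for all $y$.
The dual norm then satisfies the same inequalities.
The admissible inner products form a convex set.
By John's theorem this set contains the \emph{outer} inner product, for which the ball of radius $h$ is the L\"owner ellipsoid of $B_Y$.
It also contains the \emph{inner} one, for which the ball of radius $1/h$ is the John ellipsoid of $B_Y$.
Duality exchanges these two.

\begin{lemma}\label{lem:split}
There is an absolute constant $C_1$ with the following property.
If $a,b>0$ and $ab\gr C_1nL^3$, then, possibly after replacing $(Y,a,b)$ by $(Y^*,b,a)$, there are an admissible inner product and a subspace $E$ of dimension $d\ls n$ such that
\begin{equation}\label{eq:split} \ell(E)\ls ad/n,\qquad\ell_*(E^\perp)\ls b,\end{equation}
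and either $d=n$ or the inner product is the outer one.
\end{lemma}

\begin{proof}
For $\tau>0$, let $|\cdot|_\tau$ be the multiple of the Euclidean norm in (A) for which $\ell(Y)=\tau$.
For this norm $\ell_*(Y)\ls C_2nL/\tau$, with $C_2$ absolute.
Given an admissible norm $|\cdot|$, choose a basis $(y_i)$ which is orthonormal for $|\cdot|_\tau$ and orthogonal for $|\cdot|$.
Order it so that the numbers $\mu_i=|y_i|^2$ are nonincreasing.
The basis $(\mu_i^{-1/2}y_i)$ is orthonormal for $|\cdot|$, and its dual basis is $(\mu_i^{1/2}y_i^*)$.
Consequently, if $F$ is spanned by $\{y_i:i\in J\}$, then with respect to $|\cdot|$,
\begin{equation}\label{eq:compare}
\ell(F)\ls\tau\quad\hbox{if }\mu_i\gr1\hbox{ on }J,\qquad
\ell_*(F)\ls C_2nL/\tau\quad\hbox{if }\mu_i\ls1\hbox{ on }J.
\end{equation}
Put $\tau_0=a/2$ and $\tau_1=2C_2nL/b$.
If $C_1$ is large, then $\tau_1\ls\tau_0$.
For $\tau\in[\tau_1,\tau_0]$, the two bounds in~\eqref{eq:compare} are at most $a/2$ and $b/2$.

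Suppose first that $\mu_n<1$ for the outer inner product and $\tau=\tau_0$.
Let $E_0$ be spanned by the $y_i$ with $\mu_i\gr1$, so that $\dim E_0<n$.
If $\dim E_0\gr n/2$, then $E_0$ satisfies~\eqref{eq:split}.
Otherwise take $E$ from Lemma~\ref{lem:local}, and put $d=\dim E$.
This subspace satisfies~\eqref{eq:split} when $C_1$ is large.
Moreover, by~\eqref{eq:trace} and~\eqref{eq:compare},
$$ d-\frac n2\ls\tr(P_{E_0^\perp}P_E)\ls\ell(E)\ell_*(E_0^\perp)\ls\frac{CL^2d}{b}\cdot\frac{2C_2nL}{a}\ls\frac d2. $$
Hence $d\ls n$, as required.

If $\mu_{n+1}>1$ for the inner one and $\tau=\tau_1$, the same argument applies to $(Y^*,b,a)$.
Indeed, the span $E_0$ of the $y_i$ with $\mu_i\ls1$ then has dimension less than $n$, with $\ell_*(E_0)\ls b/2$ and $\ell(E_0^\perp)\ls2C_2nL/b$.

In the remaining case, move linearly from the outer inner product to the inner one, while $\tau$ moves from $\tau_0$ to $\tau_1$.
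The sets $\{\mu_n\gr1\}$ and $\{\mu_{n+1}\ls1\}$ are closed and nonempty, and they cover this path.
They therefore meet.
At a common point, the span of $y_1,\ldots,y_n$ satisfies~\eqref{eq:split} with $d=n$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $1\ls p\ls2\ls q\ls\infty$, let $p',q'$ be the conjugate exponents, and put $\delta=1/p-1/q$ and $\xi=\min\{\max\{p',q\},L\}$.
Then
$$ R(\ell_p^n\oplus\ell_q^n)\ls C\bigl(\sqrt{\xi n}+n^{1/4+\delta/2}L^{3/2}\bigr). $$
\end{proposition}

\begin{proof}
Put $K=C_3\max\{\sqrt\xi,\ n^{\delta/2-1/4}L^{3/2}\}$, $a=Khn^{1/p'}$ and $b=Khn^{1/q}$.
If the absolute constant $C_3$ is large, then $K\gr1$ and $ab\gr K^2n^{3/2-\delta}\gr C_1nL^3$.
Also, by the usual Gaussian moment estimates,
\begin{equation}\label{eq:moments} \ell(I:\ell_2^d\to\ell_{p'}^d)\ls Kd^{1/p'},\qquad\ell(I:\ell_2^d\to\ell_q^d)\ls Kd^{1/q}\qquad(d\ls n).\end{equation}
Apply Lemma~\ref{lem:split} to $Y$.
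Replacing $(Y,p,q)$ by $(Y^*,q',p')$ exchanges $a$ and $b$, preserves $K$, and changes the distance to be estimated by a factor of at most $2$.
So assume that the conclusion of the lemma holds for $Y$.
Below, terms of dimension zero are omitted.

If $d<n$, the inner product is the outer one.
John's theorem then gives a decomposition of the identity by unit vectors $z_i$ with $\|z_i\|=1/h$.
Since $n-d\ls(2n-d)/2$ and $2n-d\gr n$, Lemma~\ref{lem:contact} gives a matrix $Z$ with $n-d$ such columns and
\begin{equation}\label{eq:Z} c|x|\ls|P_{E^\perp}Zx|\ls|Zx|\ls C|x|.\end{equation}
Let $F=(E+\range Z)^\perp$.
Then $\dim F=n$ and $\ell_*(F)\ls\ell_*(E^\perp)\ls Khn^{1/q}$.
Also $\ell(E)\ls ad/n\ls Khd^{1/p'}$.
By (B), \eqref{eq:moments} and admissibility, there are Euclidean isometries $O_1:\R^d\to E$ and $O_2:\R^n\to F$ such that
\begin{equation}\label{eq:rotations} \|O_1:\ell_p^d\to Y\|\ls CKhd^{1/2-1/p},\qquad\|O_2:\ell_{q'}^n\to Y^*\|\ls CKhn^{1/q-1/2}.\end{equation}
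Write a vector of $\ell_p^n$ as $(x',x'')\in\R^d\times\R^{n-d}$, and define $T:\ell_p^n\oplus\ell_q^n\to Y$ by
$$ T(x',x'',y)=K^{-1}d^{1/p-1/2}O_1x'+n^{1/p-1/2}Zx''+n^{1/q-1/2}O_2y. $$
The first term has norm at most $Ch\|x'\|_p$.
The second has norm at most $n^{1/p-1/2}h^{-1}\|x''\|_1\ls h\|x''\|_p$.
The third has norm at most $hn^{1/q-1/2}|y|\ls h\|y\|_q$.
Hence $\|T\|\ls Ch$.

Now let $w=T(x',x'',y)$.
Then $y=n^{1/2-1/q}O_2^*w$, so~\eqref{eq:rotations} gives $\|y\|_q\ls CKh\|w\|$.
The sum $w_1$ of the first two terms is $P_{F^\perp}w$, and $|w_1|\ls h\|w\|$.
Projecting $w_1$ onto $E^\perp$ and using~\eqref{eq:Z} gives
$$ \|x''\|_p\ls n^{1/p-1/2}|x''|\ls C|w_1|. $$
The upper estimate in~\eqref{eq:Z} then gives
$$ \|x'\|_p\ls d^{1/p-1/2}|x'|\ls K\bigl(|w_1|+Cn^{1/p-1/2}|x''|\bigr)\ls CK|w_1|. $$
Thus $\|T^{-1}\|\ls CKh$, and $\BM(\ell_p^n\oplus\ell_q^n,Y)\ls CK\sqrt n$.
\end{proof}

\section{The product estimate}

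The probabilistic input is that a product of independent Gaussian matrices is very unlikely to be close to a prescribed matrix.

\begin{lemma}\label{lem:product}
Let $G,G'$ be independent $n\times2j$ Gaussian matrices, where $2j\ls n$, and let $M$ be a fixed $2j\times2j$ matrix.
Then
$$ \Pp\{\|(G')^*G-M\|_\TR\ls cj^2\}\ls Ce^{-cj^2}. $$
\end{lemma}

\begin{proof}
By (C), applied to a square submatrix, $\sigma_j(G')\gr c\sqrt j$ outside an event of probability $Ce^{-cj^2}$.
Condition on such a $G'$.
There is a $2j\times j$ matrix $W$ such that $G'W$ is an isometry and $\|W\|\ls C/\sqrt j$.
Then $G_0=(G'W)^*G$ is a $j\times2j$ Gaussian matrix, and
$$ \|G_0-W^*M\|_\TR\ls Cj^{-1/2}\|(G')^*G-M\|_\TR. $$
The left side is a $\sqrt j$-Lipschitz function of $G_0$.
By symmetry and convexity its mean is at least $\E\|G_0\|_\TR\gr cj^{3/2}$.
It is therefore smaller than half its mean with probability at most $e^{-cj^2}$.
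\end{proof}

\begin{proposition}\label{prop:product}
There is an absolute constant $C_0$ with the following property.
Let $n\gr2$, $K\gr1$, $\Lambda\gr C_0\ln n$ and $n/\Lambda\ls k\ls n$.
Let $X=(\R^n,\|\cdot\|)$ satisfy
$$ R(X)\ls K\sqrt n,\qquad\ell(X)\ls\Lambda\sqrt n,\qquad\ell_*(X)\ls\Lambda\sqrt n. $$
Let $\bx$ and $\bx'$ be $n\times k$ matrices with columns in $B_X$ and $B_{X^*}$ respectively.
Suppose that $\alpha,\beta>0$ and that $|\bx y|\gr\alpha|y|$ and $|\bx'y|\gr\beta|y|$ for all $y\in\R^k$.
Then
$$ \alpha\beta\ls\Lambda^{11}K^2\sqrt n. $$
\end{proposition}

\begin{proof}
Suppose the contrary, and put $\rho=K\sqrt n$ and $\omega=\Lambda\sqrt n$.
Since the operator norm is at most the $\ell$ norm, both $B_X$ and $B_{X^*}$ lie in $\omega B_2^n$.
Thus $\alpha,\beta\ls\omega$, and hence $n>\Lambda^{18}$.
In particular, $n$ and $\Lambda$ are as large as needed when $C_0$ is large.
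Put $a=(\omega\beta/\alpha)^{1/2}$ and $b=(\omega\alpha/\beta)^{1/2}$.
Then $ab=\omega$ and $\alpha/b=\beta/a>K\Lambda^5$.
Also $\min\{\alpha,\beta\}\gr\alpha\beta/\omega>K\Lambda^5$.
Therefore
\begin{equation}\label{eq:ab} 1+b\ls\frac{2\alpha}{K\Lambda^5},\qquad1+a\ls\frac{2\beta}{K\Lambda^5}.\end{equation}

Let $m=n^3$, $s=\lfloor n/\Lambda^3\rfloor$, $j=\lfloor k/5\rfloor$ and $M=(\omega/\rho)(\bx')^*\bx$.
For each $A\in\mathcal D_s^k$ of rank at least $2j$, fix a $k\times2j$ matrix $W_A$ such that $AW_A$ is an isometry and $\|W_A\|=1/\sigma_{2j}(A)$.
There is a realization of $(\Gamma,\Gamma')$ with the following properties.
\begin{itemize}
\item[(a)] $|g_i|,|g_i'|\ls2\sqrt n$ and $|\langle g_i,g_l'\rangle|\ls\omega$ for all $i,l\ls m$.
\item[(b)] $\ell(u)\ls C\max_i\|ug_i\|$ for every $u:\ell_2^n\to X$, and $\ell(u)\ls C\max_i\|ug_i'\|$ for every $u:\ell_2^n\to X^*$.
\item[(c)] $\|\Gamma P_{\range A}\|_\HS$ and $\|\Gamma'P_{\range A}\|_\HS$ are at most $2\sqrt{nk}$ for every $A\in\mathcal D_s^k$.
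\item[(d)] For all $A,A'\in\mathcal D_s^k$ of rank at least $2j$,
$$ \|(\Gamma'A'W_{A'})^*\,\Gamma AW_A-W_{A'}^*MW_A\|_\TR\gr ck^2. $$
\end{itemize}
Indeed, (a) fails with probability at most $2me^{-n/2}+2m^2e^{-\Lambda^2/8}$, and (b) follows from Lemma~\ref{lem:sampling}.
For fixed $A,A'$, each of (c) and (d) fails with probability at most $Ce^{-ck^2}$, by concentration and Lemma~\ref{lem:product}.
The union bound applies because~\eqref{eq:count} gives $\ln|\mathcal D_s^k|\ls Ck^2/\Lambda$.

Consider the symmetric convex body
$$ B=\conv\Bigl(Q\cup\bigl(bB_2^n\cap\omega(Q')^\circ\bigr)\Bigr), $$
where $^\circ$ denotes polarity.
By (a), $B\subset\omega(Q')^\circ$.
Also $B^\circ\subset\conv(b^{-1}B_2^n\cup\omega^{-1}Q')$.
Hence
$$ Q\subset B\subset Q+bB_2^n,\qquad Q'\subset\omega B^\circ\subset Q'+aB_2^n. $$
Since $R(X)\ls\rho$, there is an invertible $T$ with $TB_X\subset B\subset\rho TB_X$.
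Put $T'=(\omega/\rho)(T^{-1})^*$.
Polarity gives $T'B_{X^*}\subset\omega B^\circ\subset\rho T'B_{X^*}$.
Thus $(X,T,\Gamma,\bx,\alpha,b)$ and $(X^*,T',\Gamma',\bx',\beta,a)$ satisfy the same hypotheses, and they are linked by
\begin{equation}\label{eq:pairing} (T'\bx')^*\,T\bx=M.\end{equation}

Since $\|T^{-1}g_i\|\ls\rho$ for all $i$, property (b) and~\eqref{eq:trace} give $\|T^{-1}\|_\TR\ls C\rho\,\ell_*(X)\ls CK\Lambda n$.
So $\sigma_j(T^{-1})\ls CK\Lambda^2$.
With $\eta=\alpha/(K\Lambda^2)$, it follows that $|T\bx y|\gr c\eta|y|$ on a subspace of $\R^k$ of codimension less than $j$.
The columns of $T\bx$ lie in $Q+bB_2^n$.
By~\eqref{eq:maurey} and~\eqref{eq:ab},
$$ T\bx=\Gamma A+\Delta,\qquad A\in\mathcal D_s^k,\qquad\|\Delta\|_\HS\ls\sqrt k\,(b+2\sqrt{n/s})\ls C\sqrt k\,\eta\Lambda^{-3/2}. $$
In particular, $|\Delta y|\ls C\eta\Lambda^{-3/2}|y|$ on a subspace of codimension less than $j$.
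By (c), $|\Gamma Ay|\ls C\sqrt n\,|Ay|$ on a third such subspace.
The intersection of the three has dimension at least $k-3j\gr2j$, and on it $|Ay|\gr c\eta n^{-1/2}|y|$.
Therefore $W_A$ is defined, $\|W_A\|\ls C\sqrt n/\eta$, and
$$ \|T\bx W_A-\Gamma AW_A\|_\HS\ls C\sqrt{nk}\,\Lambda^{-3/2}. $$
In the same way there is $A'\in\mathcal D_s^k$ with $\|T'\bx'W_{A'}-\Gamma'A'W_{A'}\|_\HS\ls C\sqrt{nk}\,\Lambda^{-3/2}$.
By (c), the matrices $\Gamma AW_A$ and $\Gamma'A'W_{A'}$ have Hilbert--Schmidt norm at most $2\sqrt{nk}$.
Now~\eqref{eq:pairing} and the inequality $\|U^*V\|_\TR\ls\|U\|_\HS\|V\|_\HS$ show that the trace norm in (d) is at most
$$ Cnk\Lambda^{-3/2}\ls Ck^2\Lambda^{-1/2}. $$
This contradicts (d) when $C_0$ is large.
\end{proof}

\section{Euclidean sections of a center}

This section proves the following estimate.
To avoid a loss depending on $n$, the number of Gaussian vectors is taken proportional to $n$.

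\begin{proposition}\label{prop:width}
There is an absolute constant $C_4$ with the following property.
If $\dim X=n$, $K\gr1$ and $R(X)\ls K\sqrt n$, then some $v:X\to\ell_2^n$ satisfies $\ell(v^*)>(C_4K)^{-11}\sqrt n\,\|v\|$.
\end{proposition}

The proof is by contradiction.
Put
\begin{equation}\label{eq:parameters}
\begin{gathered}
t=C_4K,\qquad\lambda=\ln t,\qquad\kappa=t^{-11}\sqrt n,\qquad\rho=2K\sqrt n,\\
m=\lceil t^{22}n\rceil,\qquad r=\lceil t^{-4}n\rceil,\qquad s=\lceil t^{-9}n\rceil,
\end{gathered}
\end{equation}
and assume throughout the section that
\begin{equation}\label{eq:hyp} \ell(v^*)\ls\kappa\|v\|\qquad\hbox{for every }v:X\to\ell_2^n.\end{equation}
Then $\kappa\gr1$, so $n\gr t^{22}$ and $m\ls2n^2$.
The constants $c,C$ below do not depend on $C_4$, which is taken sufficiently large.
Identify $X$ with $\R^n$ so that $B_2^n$ is the L\"owner ellipsoid of $B_X$.
With probability at least $0.99$,
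\begin{equation}\label{eq:good}
\max_i|g_i|\ls2\sqrt n,\quad\Gamma\Gamma^*\succeq\frac m4I,\quad\max_{|J|\ls n}\Bigl\|\sum_{i\in J}g_i\otimes g_i\Bigr\|\ls Cn\lambda,\quad|\det(g_1,\ldots,g_n)|\gr(c\sqrt n)^n.
\end{equation}
The first three estimates follow from the concentration of extreme singular values and union bounds.
The last holds because the squared determinant is a product of independent variables $\chi^2_1,\ldots,\chi^2_n$.

The first lemma shows that an operator which is bounded on $Q$ is controlled, up to small rank, by one of a small family of frames in $B_X$.
For a matrix $\bx$ with $n$ rows and rank $n$, put $H_\bx=(\bx\bx^*)^{-1/2}$.

\begin{lemma}\label{lem:frames}
There are $N\ls Cn$ and a deterministic family $\mathcal X$ of $n\times N$ matrices of rank $n$, with columns in $B_X$ and $\ln|\mathcal X|\ls Cn^2t^{-18}$, such that the following holds with probability at least $0.98$.
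For every $S$ with $SQ\subset\rho B_X$ there is $\bx\in\mathcal X$ with
$$ \sigma_{2r}(H_\bx S)\ls CKt^{-9}. $$
\end{lemma}

\begin{proof}
First note that, for any finite family of probability weights $p_i$ and vectors $x_i\in\R^n$, there is a matrix $\mathbf y$ with $N_0$ columns chosen among the $x_i$ such that
\begin{equation}\label{eq:list} \mathbf y\mathbf y^*\succeq n\sum_ip_i\,x_i\otimes x_i.\end{equation}
Here $N_0\ls Cn$ depends only on $n$, and repetitions are allowed.
Indeed, apply (F) to the vectors $(x_i,1)\in\R^{n+1}$.
The new weights $p_i'$ have sum at most one, and it suffices to list $x_i$ exactly $\lceil2np_i'\rceil$ times and then pad the list.
Applied to John's decomposition, this gives a fixed matrix $\mathbf y_0$ with $N_0$ columns in $B_X$ and $\mathbf y_0\mathbf y_0^*\succeq I$.

Let $\eps=\sqrt{r/n}\gr t^{-2}$.
By~\eqref{eq:hyp}, $\ell_*(X)\ls\kappa$.
So (D) gives a Euclidean $\eps$-net $\mathcal N\subset B_X$ with $\ln|\mathcal N|\ls Cnt^{-18}$.
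Let $\mathcal X$ consist of the matrices $[\mathbf y_0\ \mathbf y]$, where $\mathbf y$ has $N_0$ columns in $\mathcal N$.

Assume~\eqref{eq:good} and the conclusion of Lemma~\ref{lem:sampling} for $X^*$.
Put $\Sigma=\Gamma\Gamma^*/m$.
If $SQ\subset\rho B_X$ and $\|v:X\to\ell_2^n\|\ls1$, then~\eqref{eq:hyp} and $n/\sqrt m\ls\kappa$ give
$$ \tr(vS\Sigma)=\frac1m\sum_i\langle Sg_i,v^*g_i\rangle\ls\frac\rho m\sum_i\|v^*g_i\|_{X^*}\ls C\rho\kappa. $$
By duality, $S\Sigma$ belongs to $C\rho\kappa\,\conv\{x\otimes\theta:x\in B_X,\ |\theta|\ls1\}$.
Since $\|\Sigma^{-1}\|\ls4$, one may write
$$ S=\nu\sum_ip_i\,x_i\otimes\theta_i,\qquad\nu=C\rho\kappa,\quad x_i\in B_X,\quad|\theta_i|\ls1, $$
with probability weights $p_i$.
Replace each $x_i$ by a nearest point $\tilde x_i\in\mathcal N$, and call the resulting operator $S_0$.
Then $\|S-S_0\|_\TR\ls\eps\nu$.
Take $\mathbf y$ from~\eqref{eq:list} for the points $\tilde x_i$, and put $\bx=[\mathbf y_0\ \mathbf y]$.
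Then $\|H_\bx\|\ls1$, and the matrix with columns $\sqrt{p_i}\,H_\bx\tilde x_i$ has norm at most $n^{-1/2}$.
The matrix with columns $\sqrt{p_i}\,\theta_i$ has Hilbert--Schmidt norm at most one.
Hence $\|H_\bx S_0\|_\HS\ls\nu/\sqrt n$, and
$$ \sigma_{2r}(H_\bx S)\ls\frac{\nu}{\sqrt{nr}}+\frac{\eps\nu}r=\frac{2\nu}{\sqrt{nr}}\ls CKt^{-9}. $$
\end{proof}

The second lemma concerns operators between two independent Gaussian polytopes.
For $J\subset\{1,\ldots,m\}$, let $\Pi_J$ be the orthogonal projection onto $\{g_i':i\in J\}^\perp$.
The choice of weights by a determinant is in the spirit of the theorems of John and Lewis; see~\cite[Chapter~3]{Pisier89}.

\begin{lemma}\label{lem:two}
With probability at least $0.97$, for every $n\times n$ matrix $V$ with $VQ\subset\rho Q'$ there is a set $J$ with $|J|=\lfloor n/4\rfloor$ such that
$$ \sigma_{6r}(\Pi_JV)\ls CK\lambda^2t^2. $$
\end{lemma}

\begin{proof}
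Condition on $\Gamma'$ and on $g_1,\ldots,g_n$, and suppose that they satisfy the parts of~\eqref{eq:good} which concern them.
Then $Q'\supset\frac12B_2^n$, and (E) gives $\vol_n(Q')^{1/n}\ls C\sqrt{\lambda/n}$.
The symmetric convex set $\mathcal V=\{V:Vg_i\in\rho Q'\hbox{ for }i\ls n\}$ has volume
$$ \vol_n(\rho Q')^n\,|\det(g_1,\ldots,g_n)|^{-n}\ls\bigl(CK\sqrt{\lambda/n}\bigr)^{n^2}. $$
It contains the operator norm ball $\mathcal B$ of radius $\rho/(4\sqrt n)=K/2$, because every element of $\mathcal B$ maps $2\sqrt nB_2^n$ into $\rho Q'$.
The volume of $\mathcal B$ is at least $(cK/\sqrt n)^{n^2}$, since an $n\times n$ Gaussian matrix has norm at most $3\sqrt n$ with probability at least $1/2$.
Thus $\mathcal V$ is covered by at most $(C\sqrt\lambda)^{n^2}$ sets $V_0+\mathcal B$.

The columns $g_i$, $i>n$, are independent of this cover, and $(C\sqrt\lambda)^{n^2}(2e^{-r})^{m-n}\ls0.01$.
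Hence, with conditional probability at least $0.99$, every $V_0$ in the cover with $V_0g_i\in2\rho Q'$ for all $i>n$ satisfies $\gamma_n\{g:V_0g\in2\rho Q'\}\gr2e^{-r}$.
Assume this, together with~\eqref{eq:good} for both matrices.
If $VQ\subset\rho Q'$ and $V\in V_0+\mathcal B$, then $V_0g_i\in2\rho Q'$ for all $i$.
Therefore
$$ \gamma_n\{g:Vg\in3\rho Q'\}\gr2e^{-r}-\gamma_n\{|g|>2\sqrt n\}\gr e^{-r}. $$
Let $U$ be any $n\times n$ matrix, let $r\ls k\ls n$, and let $P$ project onto the first $k$ left singular vectors of $UV$.
If $\sigma_k(UV)>0$, the density of $PUVg$ is at most $\sigma_k(UV)^{-k}$.
So $e^{-k}\ls\sigma_k(UV)^{-k}\vol_k(3\rho PUQ')$, and (E) yields
\begin{equation}\label{eq:weak} \sigma_k(UV)\ls\frac{C\rho\sqrt\lambda}k\max_i|Ug_i'|\qquad(r\ls k\ls n).\end{equation}

Let $\eta>0$.
For a probability vector $w\in\R^m$ put $\Sigma_w=I+\sum_iw_i\,g_i'\otimes g_i'$, and choose $w$ minimizing
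$$ \ln\det(\Sigma_w+\eta^2VV^*)-\ln\det\Sigma_w. $$
Let $U$ be the positive semidefinite square root of $\Sigma_w^{-1}-(\Sigma_w+\eta^2VV^*)^{-1}$, and put $z_k=\sigma_k(\eta\Sigma_w^{-1/2}V)$.
The derivative of the objective in $w_i$ is $-|Ug_i'|^2$.
Minimality therefore gives
$$ \max_i|Ug_i'|^2\ls\sum_iw_i|Ug_i'|^2\ls\tr(U^2\Sigma_w)=\sum_{k=1}^n\frac{z_k^2}{1+z_k^2}=:\psi. $$
The eigenvalues of $\eta^2V^*U^2V$ are $z_k^4/(1+z_k^2)$, so $z_k^2/(1+z_k^2)\ls\eta\,\sigma_k(UV)$.
Summing~\eqref{eq:weak} over $r\ls k\ls n$ gives
$$ \psi\ls r+C\eta\rho\lambda^{3/2}\sqrt\psi. $$
Take $\eta$ so that $C\eta\rho\lambda^{3/2}=\sqrt r$.
Then $\psi<3r$, and hence $z_{6r}\ls1$.

Arrange the weights in nonincreasing order and divide the indices into consecutive blocks of size $\lfloor n/4\rfloor$, the last possibly shorter.
Let $J$ be the first block.
Each weight in a later block is at most the average weight of the preceding block.
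By~\eqref{eq:good}, $\|\sum_{i\notin J}w_i\,g_i'\otimes g_i'\|\ls C\lambda$.
Thus $\|\Pi_J\Sigma_w^{1/2}\|^2=\|\Pi_J\Sigma_w\Pi_J\|\ls C\lambda$, and
$$ \sigma_{6r}(\Pi_JV)\ls C\sqrt\lambda/\eta\ls C\rho\lambda^2/\sqrt r\ls CK\lambda^2t^2. $$
\end{proof}

The third lemma extends the upper estimate in (C) to an arbitrary covariance.

\begin{lemma}\label{lem:edge}
Let $A$ be a fixed $m\times n$ matrix and let $1\ls j\ls n/100$.
The following implication holds with probability at least $1-Ce^{-cj^2}$: if at least $n/5$ singular values of $\Gamma A$ are at most $2$, then at least $j$ of them are at most $Cj/n$.
\end{lemma}

\begin{proof}
By the singular value decomposition of $A$, one may replace $\Gamma A$ by $GD$, where $G$ is an $n\times n$ Gaussian matrix and $D$ is diagonal with entries $D_1\gr\cdots\gr D_n\gr0$.
Let $d=\lfloor n/10\rfloor$, and let $C_5$ be a large absolute constant.

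Suppose that $D_{n-d+1}>C_5/\sqrt n$.
If $|GDy|\ls2|y|$ on a subspace of dimension at least $n/5$, intersect this subspace with the span of the first $n-d+1$ coordinates.
The intersection has dimension at least $d+1$, so $\sigma_{n-d}(G)\ls2\sqrt n/C_5$.
By (C), this has probability at most $Ce^{-cd^2}$.

Otherwise the last $d$ entries of $D$ are at most $C_5/\sqrt n$.
Let $H$ be the orthogonal complement of the first $n-d$ columns of $G$.
Conditionally on these columns, the projections of the other columns onto $H$ form a $d\times d$ Gaussian matrix $G_0$.
For $y\in H$ one has $|(GD)^*y|\ls C_5n^{-1/2}|G_0^*y|$.
The conclusion follows from (C) applied to $G_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Since $R(X)<\rho$, for almost every $\Gamma$ there is a rational matrix $T$ with $TB_X\subset Q\subset\rho TB_X$.
Take the first one in a fixed enumeration, and let $T'$ be obtained from $\Gamma'$ by the same rule.
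Then $T$ and $T'$ are independent and identically distributed.
The quadratic form $|T'x|^2-|Tx|^2$ is either nonnegative or nonpositive on some subspace of dimension at least $n/2$.
By symmetry, with probability at least $1/2$,
\begin{equation}\label{eq:half} |Tx|\ls|T'x|\quad\hbox{on a subspace of dimension at least }n/2.\end{equation}

For $\bx\in\mathcal X$ and $|J|=\lfloor n/4\rfloor$, let $W=W(\bx,J,\Gamma')$ be the positive definite matrix defined by
\begin{equation}\label{eq:W} |W^{-1}x|^2=|\Pi_JT'x|^2+t^{22}|H_\bx x|^2.\end{equation}
Put $F=\bx^*H_\bx^2W$.
Then $W=\bx F$ and $|Fy|=|H_\bx Wy|\ls t^{-11}|y|$.
Conditionally on $\Gamma'$, the matrices $AF$, indexed by $A\in\mathcal D_s^N$, $\bx$ and $J$, form a fixed family.
By~\eqref{eq:count} and~\eqref{eq:parameters}, the logarithm of its cardinality is at most
$$ Cns\lambda+Cn^2t^{-18}+Cn\lambda\ls C(\lambda/t)\,r^2. $$
Hence, with probability at least $0.99$, the implication in Lemma~\ref{lem:edge} holds with $j=9r$ for all these matrices.
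Fix a realization for which this event, \eqref{eq:good}, \eqref{eq:half} and the conclusions of Lemmas~\ref{lem:frames} and~\ref{lem:two} all hold.

Take $\bx$ from Lemma~\ref{lem:frames} with $S=T^{-1}$, and $J$ from Lemma~\ref{lem:two} with $V=T'T^{-1}$.
Put $M=TW$.
By~\eqref{eq:W},
\begin{equation}\label{eq:inverse} \sigma_{8r}(M^{-1})\ls\sigma_{6r}(\Pi_JT'T^{-1})+t^{11}\sigma_{2r}(H_\bx T^{-1})\ls CK\lambda^2t^2.\end{equation}
The equation $\Pi_JT'x=T'x$ defines a subspace of codimension at most $n/4$.
On its intersection with the subspace in~\eqref{eq:half} one has $|Tx|\ls|W^{-1}x|$.
Thus at least $n/4$ singular values of $M$ are at most one.

The columns of $T\bx$ lie in $Q$.
By~\eqref{eq:maurey}, $T\bx=\Gamma A+\Delta$ with $A\in\mathcal D_s^N$ and $\|\Delta\|_\HS\ls2\sqrt{Nn/s}\ls C\sqrt n\,t^{9/2}$.
Therefore
$$ M=\Gamma AF+\Delta F,\qquad\sigma_r(\Delta F)\ls C\sqrt{n/r}\;t^{9/2-11}\ls t^{-4}. $$
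It follows that at least $n/4-r\gr n/5$ singular values of $\Gamma AF$ are at most $2$.
Hence at least $9r$ of them are at most $Ct^{-4}$.
So at least $8r$ singular values of $M$ are at most $Ct^{-4}$, that is, $\sigma_{8r}(M^{-1})\gr ct^4$.
Together with~\eqref{eq:inverse} and $K\ls t$, this gives $t\ls C(\ln t)^2$.
This is false when $C_4$ is large, so~\eqref{eq:hyp} cannot hold.
\end{proof}

\section{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:sections}]
Apply Proposition~\ref{prop:width} to $X$ and to $X^*$.
By (D), both spaces have $2$-Euclidean subspaces of dimension $k\gr cK^{-22}n$.
Duality gives the quotient of $X$.

Suppose that $X$ has enough symmetries, and choose an inner product invariant under its isometry group.
Integration over this group gives $\int U^*WU\,dU=(\tr W/n)I$ for every operator $W$.
Since $\ell(U^*WU)=\ell(W)$, it follows that $\tr W\ls n\,\ell(W)/\ell(X)$.
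By (A),
$$ \ell(X)\ell_*(X)\ls Cn\ln(1+d_X). $$
Let $b=\|I:\ell_2^n\to X\|$, and take $f\in B_{X^*}$ with $|f|=b$.
Let $u:\ell_2^k\to X$ satisfy $|y|\ls\|uy\|\ls2|y|$.
Integrating the inequality $|u^*U^*f|^2\ls4$ gives $b^2\|u\|_\HS^2\ls4n$.
Hence $|uy|\ls b^{-1}\sqrt{8n/k}\,|y|$ on a subspace $H$ of dimension at least $k/2$, and
$$ \sqrt{k/2}\ls\ell(u|_H)\ls b^{-1}\sqrt{8n/k}\;\ell(X). $$
Thus $b\ls4\sqrt n\,\ell(X)/k$.
In the same way $\|I:\ell_2^n\to X^*\|\ls4\sqrt n\,\ell_*(X)/k$.
Multiplying gives $d_X\ls CK^{44}\ln(1+d_X)$, and hence $d_X\ls CK^{45}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
Both upper estimates follow from Proposition~\ref{prop:upper}, and the first lower estimate is~\eqref{eq:gluskin}.
For the second, realize $\ell_p^n\oplus\ell_q^n$ as the space $X=\R^n\times\R^n$ with norm
$$ \|(x,y)\|=n^{1/2-1/p}\|x\|_p+n^{1/2-1/q}\|y\|_q. $$
Then $\ell(X)$ and $\ell_*(X)$ are at most $C\sqrt{n\ln n}$.
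The vectors $n^{1/p-1/2}(e_i,0)$ lie in $B_X$, and the vectors $n^{1/2-1/q}(0,e_i)$ lie in $B_{X^*}$.
Apply Proposition~\ref{prop:product} in dimension $2n$, with $k=n$, $\Lambda=C\ln n$ and $K=CR(X)/\sqrt n$.
Here $K\gr1$ by~\eqref{eq:gluskin}.
The result is $n^\delta\ls C(\ln n)^{11}R(X)^2/\sqrt n$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Put $\Lambda=C_6K^{22}\ln n$, where $C_6$ is a large absolute constant.
It will be shown that $\varphi_{\lceil\sqrt n\rceil}(X)\ls C\Lambda^{10}$.
Since $\varphi_k(X)\ls\sqrt n$ by John's theorem, assume $n>\Lambda^{20}$.
By (A), identify $X$ with $\R^n$ so that $\ell(X),\ell_*(X)\ls\Lambda\sqrt n$.
By Theorem~\ref{thm:sections}, there is $k\gr n/\Lambda\gr\lceil\sqrt n\rceil$ such that both $X$ and $X^*$ have $2$-Euclidean subspaces of dimension $4k$.

Let $DB_2^n$ be the L\"owner ellipsoid of $B_X$, with $D$ positive definite.
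Put $\alpha_0=\sigma_{2k}(D)$, and let $P$ project onto the first $2k$ eigenvectors of $D$.
Apply Lemma~\ref{lem:contact} to $P$ and to John's decomposition for $D^{-1}B_X$.
The matrix $\bx=DZ$ has $k$ columns in $B_X$, and
$$ |\bx y|\gr\alpha_0|PZy|\gr c\,\alpha_0\Lambda^{-1/2}|y|. $$
Define $\beta_0$ and $\bx'$ in the same way for $X^*$.
Proposition~\ref{prop:product} gives
$$ \alpha_0\beta_0\ls C\Lambda^{12}K^2\sqrt n\ls\Lambda^{14}\sqrt n. $$
The conclusion is invariant under duality, so assume $\alpha_0\ls\Lambda^7n^{1/4}$.
Note that $\|I-P:X\to\ell_2^n\|\ls\alpha_0$.

Let $u:\ell_2^{4k}\to X$ satisfy $|y|\ls\|uy\|\ls2|y|$, and let $E$ be its range.
As an operator from $(E,|\cdot|)$ to $\ell_2^{4k}$, its inverse satisfies $\|u^{-1}\|_\HS\ls\ell(E)\ls\Lambda\sqrt n$.
Hence $\sigma_k(u^{-1})\ls\Lambda^2$.
Since $P$ has rank $2k$, there is a $k$ dimensional subspace $H\subset\R^{4k}$ on which $Puy=0$ and $|uy|\gr\Lambda^{-2}|y|$.
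Define $v=u^{-1}P_{uH}:X\to H$.
Then $vu$ is the identity on $H$.
Since $P_{uH}=P_{uH}(I-P)$,
$$ \|v\|\ls\Lambda^2\alpha_0\ls\Lambda^9n^{1/4},\qquad\ell(v^*)\ls\Lambda^2\ell_*(X)\ls\Lambda^3\sqrt n. $$
Let $\Pi$ be an orthogonal projection of rank $l=\lceil\sqrt n\rceil$ in $H$.
By (B), some orthogonal transformation $O$ of $H$ satisfies
$$ \|\Pi Ov\|\ls Ck^{-1/2}\bigl(\sqrt l\,\|v\|+\ell(v^*)\bigr)\ls C\Lambda^{10}. $$
The operator $(\Pi Ov)(uO^*)$ is the identity on $\Pi H$, and $\|uO^*\|\ls2$.
This proves (i).

(ii) Write the dimension as $2n$, and put $L=\ln(2n)$.
Define $q$ by $n^{2/q}=\sqrt n\,L^3$.
For large $n$ one has $3\ls q\ls4$.
Let $X=\ell_{q'}^n\oplus\ell_q^n$.
Here $\delta=1-2/q$, so $n^{1/4+\delta/2}L^{3/2}=\sqrt n$.
Proposition~\ref{prop:upper} gives $R(X)\ls C\sqrt n$.

Every row of an operator $w:\ell_2^k\to\ell_q^n$ has Euclidean norm at most $\|w\|$, so $\ell(w)\ls Cn^{1/q}\|w\|$.
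Let $u:\ell_2^k\to X$ and $v:X\to\ell_2^k$ satisfy $vu=I$, and write $vu=v_1u_1+v_2u_2$ according to the two summands.
Apply the preceding estimate to $v_1^*$ and $u_2$, and the estimate $\ell(w)\ls\sqrt k\,\|w\|$ to $u_1$ and $v_2^*$.
By~\eqref{eq:trace},
$$ k\ls\ell(u_1)\ell(v_1^*)+\ell(u_2)\ell(v_2^*)\ls C\sqrt k\,n^{1/q}\|u\|\|v\|. $$
Hence $\varphi_k(X)\gr c\sqrt k\,n^{-1/4}L^{-3/2}$, which proves (ii).
\end{proof}

For fixed $p\ls q$, these results decide whether $\ell_p^n\oplus\ell_q^n$ is an asymptotic center, except in the interior of the segment $1/p-1/q=1/2$.
Indeed, if $p>2$, the estimate by rows gives $\ell(u)\ls Cn^{1/p}\sqrt{\ln n}\,\|u\|$ for every operator from a Euclidean space into $\ell_p^n\oplus\ell_q^n$.
All its $2$-Euclidean subspaces then have dimension $o(n)$, and by Theorem~\ref{thm:sections} it is not a center.
The case $q<2$ is dual, and the case $p\ls2\ls q$ is Theorem~\ref{thm:sums}.
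In the interior of the critical segment the radius lies between $c\sqrt n$ and $C\sqrt n(\ln n)^{3/2}$.
The argument does not determine whether this logarithm, or the one in Theorem~\ref{thm:main}(i), is necessary.

\footnotesize
\bigskip

\noindent{\bf Keywords:} Banach--Mazur compactum; Asymptotic center; Complemented Euclidean subspace; Gaussian polytopes; L\"owner ellipsoid.

\noindent{\bf 2020 MSC:} Primary 46B07; Secondary 46B20, 52A23, 60B20.

\end{document}
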